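# THE OPTIMAL LOCAL ORDER OF EUCLIDEAN AND SCHWARZIAN REFLECTION METHODS FOR TWO ANALYTIC PLANE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an isolated intersection of two regular analytic plane curves can be computed from reflections in the curves. The methods considered are deterministic and local, use exact arithmetic and unlimited memory, and make one reflection in each curve per round. At a transversal intersection the best worst-case order of convergence is exactly $3$ for Schwarzian reflection and exactly $2+\sqrt3$ for Euclidean reflection. At a tangential intersection of any finite multiplicity it is $3$ for both. The lower bounds hold even when one curve is known in advance.

2020 *Mathematics Subject Classification.* 47J25, 65H10, 65Y20.

*Key words and phrases.* analytic curve, Schwarzian reflection, Euclidean reflection, order of convergence, lower bound.

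## 1. Introduction

Projection algorithms look for a point common to two sets $A$ and $B$ while accessing each set only through its projection or reflection. A standard example is the Douglas-Rachford algorithm, which iterates $\frac12(I+R_BR_A)$.

For an analytic curve in $\mathbb R^2=\mathbb C$ there are two natural reflections. The *Euclidean* reflection of $z$ is $2P(z)-z$, where $P(z)$ is the nearest point of the curve. The *Schwarzian* reflection is $\overline{S(z)}$, where $S$ is the analytic function that equals $\bar z$ on the curve [6].

Lindstrom, Sims and Skerritt [10] introduced Schwarzian reflections into the Douglas-Rachford algorithm and proved local linear convergence at a transversal intersection. In their experiments the two reflections behaved almost identically near a solution, and Newton's method was faster than either on well conditioned problems. This suggests the following question.

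> *How fast can a method converge if it learns about the curves only through reflections, and does the answer depend on which reflection it uses?*

Let $p$ be an isolated intersection of two regular analytic curves $A$ and $B$. We work in coordinates for which neither axis is parallel to a tangent at $p$; this excludes only finitely many rotations. Near $p$ the curves are then graphs
$$A:\ y=f(x),\qquad B:\ y=g(x),$$
where $f$ and $g$ are holomorphic near $x_*=\operatorname{Re}p$ and real on the real axis, and $f'(x_*)g'(x_*)\ne0$. The *multiplicity* $m$ is the order of the zero of $f-g$ at $x_*$. The intersection is transversal if $m=1$ and tangential otherwise.

A *method* is a deterministic procedure that runs in rounds. In round $n$ it reflects one point in $A$ and one point in $B$, and then returns an estimate $w_n$ of $p$. Each choice may depend on all earlier results. Thus a round uses as many reflections as a Douglas-Rachford step. All other computation, including the solution of polynomial equations, is exact and is not counted.

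**Theorem 1.1.** *There are methods, independent of the curves and of $m$, with the following property. For each pair $A,B$ as above there is an $\varepsilon_0>0$ such that, if the method is given $0<\varepsilon\le\varepsilon_0$ and a point $w_0$ with $|w_0-p|\le\varepsilon$, then for all $n$:*

(a) $|w_n-p|\le\varepsilon^{3^n/4}$ *for any $m$, using only Schwarzian or only Euclidean reflections;*

(b) $|w_n-p|\le\varepsilon^{(2+\sqrt3)^n/29}$ *when $m=1$, using Euclidean reflections.*

*The reflected points lie in any prescribed neighbourhood of $p$ once $\varepsilon$ is small enough.*

**Theorem 1.2.** *Let $A_0:y=f_0(x)$ and $B$ meet at $p_0$ with multiplicity $m$. There are a complex disc $\Delta$ about $\operatorname{Re}p_0$ and a neighbourhood $U$ of $p_0$ with the following property. Take any method whose reflections in the first curve, of either kind, are made at points of $U$. The method may know $A_0$ and $B$ completely.*

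*Then there are analytic arcs $A:y=f(x)$, with $\sup_\Delta|f-f_0|$ arbitrarily small, which meet $B$ at a single point $p$ with multiplicity $m$, and on which the method satisfies*
$$|w_n-p|\ge\exp(-K\omega^n)\qquad\text{for all }n\ge0$$
*for some constant $K$. Here $\omega=3$ if $m\ge2$ or if all reflections in $A$ are Schwarzian, and $\omega=2+\sqrt3$ otherwise.*

The resulting optimal worst-case orders are collected in figure 1.

| | Schwarzian | Euclidean | Both available |
|---|---|---|---|
| Transversal ($m=1$) | $3$ | $2+\sqrt3$ | $2+\sqrt3$ |
| Tangential ($m\ge2$) | $3$ | $3$ | $3$ |

FIGURE 1. Optimal local order of convergence per round.

The difference in the first row arises because a Euclidean projection can land much closer to $p$ than the accuracy to which $p$ is known beforehand.

**Example 1.3.** Let $A$ be $y=\gamma x^2$ with $\gamma\in[1,2]$ unknown. Let $B$ be $y=\mu(x-d)$, with $\mu\neq0$ fixed and $d$ small. The nearby intersection has abscissa
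$$x_*=d+\gamma d^2/\mu+O(d^3),$$
so its position is uncertain to order $d^2$. If $\lambda=O(d)$, the point of $A$ nearest to $d+i\lambda$ has abscissa $t=d+2\gamma\lambda d+O(d^3)$. The choice $\lambda=d/(2\mu)$ therefore gives $t=x_*+O(d^3)$ for every $\gamma$. Geometrically, the normals at all the possible intersection points pass very close to one known point.

The fastest rates we know of in the literature on reflection methods for this problem are quadratic. For a curve and a line they were proved by Dizon, Hogan and Lindstrom [7] for circumcentered reflections, and by Collard and Lindstrom [4] for the Lyapunov surrogate method. A related quadratic rate for convex sets is in [1], and the Douglas-Rachford iteration for a graph and an axis is analysed in [5]. Han et al. [8] obtain exact oracle bounds for two affine subspaces in sufficiently high dimension, where curvature plays no part.

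Our tools come from the theory of scalar root finding. Hermite interpolation at earlier iterates is classical [11]. Brent, Winograd and Wolfe [3] proved that locally convergent schemes using a function and its first derivative have order at most $3$. From that theory we borrow the device of perturbing a function by polynomials that vanish at the points already sampled. It is also known that order can be gained by careful placement of sample points [2] or from nonstandard information [9]. The new feature here is that the unknown curve itself determines where it is sampled.

## 2. Reflections as interpolation data

Let $z=\xi+i\eta$ be near $p$. To each reflection of $z$ in $A$ we attach a number $t$, its *node*, and the real quadratic
$$q_t(x)=(x-t)(x-\bar t).$$

*Schwarzian reflection.* The map $t\mapsto t+if(t)$ is conformal and bi-Lipschitz on a disc about $x_*$. The node is the solution in this disc of
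$$z=t+if(t).\tag{2.1}$$
The function $t-if(t)$ is analytic in $z$ and equals $\bar z$ on $A$, so it is $S(z)$. Hence
$$t=\tfrac12\left(z+\overline{R_Az}\right),\qquad f(t)=\tfrac1{2i}\left(z-\overline{R_Az}\right).\tag{2.2}$$
If $z\notin A$ then $t$ is not real, and we also learn the value $f(\bar t)=\overline{f(t)}$ at a second point.

*Euclidean reflection.* Half the derivative of $|t+if(t)-z|^2$ with respect to real $t$ is
$$N_f(t;z)=t-\xi+(f(t)-\eta)f'(t).$$
For $t$ near $x_*$ and $z$ near $p$,
$$\partial_tN_f=1+f'(t)^2+(f(t)-\eta)f''(t)\ge\tfrac12.\tag{2.3}$$
The node is the unique nearby zero of $N_f(\cdot\,;z)$, and $\frac12(z+R_Az)=t+if(t)$. If $z\notin A$ then $f(t)\ne\eta$, and we also learn $f'(t)=(\xi-t)/(f(t)-\eta)$.

So both reflections have the following properties.

(N1) If $z\notin A$, then $z$ and $R_Az$ determine $t$ and the remainder of $f$ modulo $q_t$.

(N2) If $f$ is replaced by a nearby function $\tilde f$, for which nodes remain unique, and $q_t$ divides $\tilde f-f$, then the node and the reflection of $z$ do not change.

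Let $\Pi$ be a product of at most $k$ of the quadratics $q_t$, and let $F$ be the Hermite interpolant of $f$ at the zeros of $\Pi$. Then $F$ is a real polynomial, and Hermite's formula gives
$$f=F+\Pi\varphi,\qquad \varphi(x)=\frac1{2\pi i}\oint\frac{f(v)\,dv}{\Pi(v)(v-x)},$$
where the integral is over a fixed small circle about $x_*$. When $x$ and the nodes lie in the concentric disc of half the radius, it follows that
$$|\varphi^{(j)}(x)|\le C^k\qquad(0\le j\le m).\tag{2.4}$$
For $B$ we write the corresponding formula as $g=G+\Omega\psi$. The function $\psi$ obeys the same bounds.

## 3. Local convergence of two interpolation methods

In this section $c$ and $C$ denote positive constants that depend only on the curves and may change from line to line. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, *uniformly in the index of the step*. Each induction hypothesis is used with fixed constants, so constants do not accumulate from one step to the next.

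We shall use one simple observation in both methods. Suppose $z-p=(1+o(1))s$, with $s>0$ and $s=o(1)$. Then $z\notin A$, since the tangent at $p$ is not horizontal. By (2.1) or (2.3), the node of $z$ satisfies
$$t-x_*=\frac{(1+o(1))s}{1+if'(x_*)}\qquad\text{or}\qquad t-x_*=\frac{(1+o(1))s}{1+f'(x_*)^2},\tag{3.1}$$
for Schwarzian or Euclidean reflection respectively. The same holds for $B$.

### 3.1. Order three at any multiplicity

Put $r=\varepsilon^{1/4}$ and $r_n=r^{3^{n-1}+2}$, so that
$$(r_1\cdots r_n)^2=r^{4n-3}\,r_{n+1}.\tag{3.2}$$
Fix one kind of reflection. Round $n$ is as follows.

1. Reflect $z_n=w_{n-1}+r_n$ in $A$ and in $B$, obtaining nodes $t_n$ and $s_n$. In the first round, take $m$ to be the integer nearest to $\log|R_Az_1-R_Bz_1|/\log r_1$.
2. Form $\Pi=\prod_{j\le n}q_{t_j}$ and $\Omega=\prod_{j\le n}q_{s_j}$, and the corresponding interpolants $F$ and $G$.
3. Let $x_n$ be the least zero of
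$$H=\left(\frac{F-G}{\Pi}\right)^{(m-1)}$$
in the interval $J_n=\{x\in\mathbb R:|x-\operatorname{Re}w_{n-1}|\le r^{1/4}r_n\}$. Return $w_n=x_n+iF(x_n)$.

We show by induction that the method is well defined and that
$$|w_n-p|\le r^{1/2}r_{n+1}.\tag{3.3}$$
This holds for $n=0$, and it implies Theorem 1.1(a).

Assume (3.3) for indices below $n$. Then $z_j-p=(1+o(1))r_j$ for $j\le n$. By (3.1) there is a constant $c_1>0$ for which $|t_j-x_*|$ and $|s_j-x_*|$ lie in $[2c_1r_j,Cr_j]$. In particular the quadratics from different rounds are coprime, so (N1) determines $F$ and $G$. We need two facts.

(i) For $j\le n$ we have $|t_j-s_j|\le Cr_j^m$ and $cr_j^m\le|R_Az_j-R_Bz_j|\le Cr_j^m$. In particular, step 1 finds the true multiplicity.

(ii) $H$ has a zero in $J_n$, and every such zero is within $C^nr^{4n-3}r_{n+1}$ of $x_*$.

*Proof of* (i). We drop the index from $t_j$, $s_j$ and $z_j$. Note that $|(f-g)(t)|$ is comparable to $r_j^m$.

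For Schwarzian reflection, (2.1) gives
$$\bigl(t+ig(t)\bigr)-\bigl(s+ig(s)\bigr)=i(g-f)(t).$$
Hence $|t-s|$ is comparable to $r_j^m$, and $|R_Az-R_Bz|=2|t-s|$ by (2.2).

For Euclidean reflection, $N_f(t;z)=N_g(s;z)=0$, so
$$N_g(t;z)-N_g(s;z)=(g-f)(t)\,g'(t)+(f(t)-\eta)(g-f)'(t)=O(r_j^m).$$
Thus $|t-s|\le Cr_j^m$ by (2.3). The distance $|R_Az-R_Bz|$ equals $2|t-s+i(f(t)-g(s))|$, and so is at most $Cr_j^m$. It is at least $cr_j^m$ because $|(f-g)(t)|\le|f(t)-g(s)|+C|t-s|$.

*Proof of* (ii). Define $V$ by $(f-g)/\Pi=(x-x_*)^mV$. Then
$$\frac{F-G}{\Pi}=(x-x_*)^mV-\varphi+\psi\,\frac{\Omega}{\Pi}.\tag{3.4}$$
On $J_n$ we have $|x-x_*|\le2r^{1/4}r_n$.

By (i), $q_{s_j}/q_{t_j}=1+O(r_j^{m-1})$ on the disc $|x-x_*|\le c_1r_j$. Cauchy's estimates show that this quotient and its first $m-1$ derivatives are bounded by $C$ on $J_n$. By Leibniz's rule and (2.4), the last two terms of (3.4) therefore contribute $O(C^n)$ to $H$.

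Since $\sum_{j\le n}r_n/r_j\le2$, we have $|V|\le C|V(x_*)|$ on the disc $|x-x_*|\le c_1r_n$. Hence on $J_n$
$$V=(1+o(1))V(x_*),\qquad |V^{(l)}|\le C|V(x_*)|r_n^{-l}\quad(l<m).$$
The first term of (3.4) contributes
$$\sum_{l=0}^{m-1}\binom{m-1}{l}\frac{m!}{(l+1)!}(x-x_*)^{l+1}V^{(l)}(x),$$
and the term $l=0$ dominates because $|x-x_*|=o(r_n)$. So on $J_n$
$$H(x)=(1+o(1))\,m!\,V(x_*)(x-x_*)+O(C^n).$$

By (3.2), $1/|V(x_*)|\le C^nr^{4n-3}r_{n+1}$. Thus the real function $H$ has the sign of $V(x_*)(x-x_*)$ wherever $|x-x_*|>C^nr^{4n-3}r_{n+1}$ in $J_n$. This applies at the endpoints of $J_n$, which lie on opposite sides of $x_*$ at distance at least $\frac12r^{1/4}r_n$. Claim (ii) follows.

Finally, since $4n-3\ge n$, for small $r$ we have
$$|w_n-p|\le C|x_n-x_*|+|\Pi(x_n)\varphi(x_n)|\le C^nr^{4n-3}r_{n+1}\le r^{1/2}r_{n+1}.$$
This proves (3.3) and Theorem 1.1(a). $\square$

### 3.2. Order $2+\sqrt3$ with Euclidean reflections

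Now let $m=1$. The method repeats the cancellation of Example 1.3 at every step. The accuracies are staggered, so that the curve not being sampled is always known well enough to play the part of the line in that example.

Put
$$\tau=2+\sqrt3,\qquad\sigma=\sqrt\tau=1.93\ldots,\qquad r=\varepsilon^{1/29},\qquad\nu_k=\sigma^k+1,\qquad r_k=r^{\nu_k}.$$
Step $k$ reflects a point $z_k$, in $A$ if $k$ is odd and in $B$ if $k$ is even, and produces a node $t_k$. For $k\le5$ take $z_k=w_0+r_k$.

For $k\ge6$, let $f$ denote the function whose graph is used at step $k$, and $g$ the other one; that is, interchange the names when $k$ is even. Let
$$\Pi=q_{t_{k-2}}q_{t_{k-4}}\cdots,\qquad\Omega=q_{t_{k-1}}q_{t_{k-3}}\cdots,$$
let $F$ and $G$ be the corresponding interpolants, and put $d=r_{k-2}$. Step $k$ is as follows.

1. Solve $F(u)=G(u)$ in $J=\{x\in\mathbb R:|x-\operatorname{Re}w_0|\le r\}$. Put $\alpha=F'(u)$ and $\beta=G'(u)$.
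2. Put
$$\lambda_0=\frac{\Pi(u)}{\Pi'(u)}\cdot\frac{1+\alpha\beta}{\beta-\alpha}.$$
Let $\lambda=\lambda_0+d^2$ if $\lambda_0\ge0$, and $\lambda=\lambda_0-d^2$ otherwise.
3. Reflect the point
$$z_k=(u+r_k-\lambda\alpha)+i\bigl(F(u)+\lambda\bigr).$$

The estimates are $w_1=w_2=w_0$ and, for $n\ge3$, the point $w_n=u+iF(u)$ belonging to $k=2n+1$. This point depends only on the first $2n$ reflections.

We first compare the scales. Let $a_k=2(\nu_k+\nu_{k-2}+\cdots)$, the sum being over positive indices. For $k\ge6$, summing the geometric series and using $2\tau/(\tau-1)<3$ gives
$$a_{k-2}\ge\frac{2(\sigma^k-\tau)}{\tau-1}+k-2\ge\frac{2\sigma^k}{\tau-1}+k-5.$$
The number $\tau$ satisfies $\frac2{\tau-1}+\frac1\tau=1$, and therefore
$$a_{k-2}+\nu_{k-2}\ge\nu_k+k-5.$$
We also have
$$a_{k-1}-a_{k-2}\ge2(\nu_{k-1}-\nu_{k-2})\ge\nu_{k-2},\qquad \nu_{k-1}\le2\nu_{k-2}\le\nu_k-1,$$
and $a_j-2\nu_j\ge2\nu_{j-2}\ge j$ for $j\ge3$. Write $P=r^{a_{k-2}}$ and $Q=r^{a_{k-1}}$. Since $C^kr^{k-5}=o(1)$ uniformly for $k\ge6$, these inequalities yield
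$$\begin{gathered}C^kdP=o(r_k),\qquad Q\le dP,\qquad C^kP=o(d^2),\qquad C^kQ=o(r_{k-1}^2),\\ r_k=o(d^2),\qquad d^2\le r_{k-1}\le d.\end{gathered}\tag{3.5}$$

We prove by induction that $z_k$ is not on the curve in which it is reflected, and that
$$t_k-x_*=\frac{(1+o(1))\,r_k}{1+f'(x_*)^2}.\tag{3.6}$$
Of (3.6) for earlier indices we use only $cr_j\le t_j-x_*\le Cr_j$. Since $\nu_5<28$, the cases $k\le5$ follow from (3.1). For $k\ge6$ we establish two facts.

(i) The step is well defined, $\delta:=x_*-u$ is $O(C^kP)$, and
$$\alpha=f'(x_*)+o(d),\qquad\beta=g'(x_*)+o(d),\qquad d^2\le|\lambda|\le Cd.$$

(ii) $N_f(x_*;z_k)=-r_k+O(C^kdP)$.

*Proof of* (i). The earlier nodes are distinct, so $F$ and $G$ are known by (N1). On $J$ we have $|x-t_j|\le2r$ for all $j<k$, and both $\Pi$ and $\Omega$ have degree at least $k-2$. By (2.4),
$$(F-G)'=f'(x_*)-g'(x_*)+o(1)\quad\text{on }J,$$
which is bounded away from zero. Also $|(F-G)(x_*)|\le C^k(P+Q)$. So $F-G$ has a unique zero $u$ in $J$, and $\delta=O(C^kP)$.

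By (3.5), $\delta=o(r_{k-1})$, so $cr_j\le t_j-u\le Cr_j$ for all $j<k$. Consequently
$$|\Pi(u)|\le C^kP,\quad|\Pi'(u)|\le\frac{C^kP}{d},\quad|\Omega(u)|\le C^kQ,\quad|\Omega'(u)|\le\frac{C^kQ}{r_{k-1}}.\tag{3.7}$$
Together with (2.4) and (3.5), these give the estimates for $\alpha$ and $\beta$.

All terms of the sum $-\Pi'(u)/\Pi(u)=\sum_j2/(t_j-u)$, taken over $j=k-2,k-4,\dots$, are positive, and the first is at least $c/d$. Hence $|\lambda_0|\le Cd$, and the bounds on $\lambda$ follow.

*Proof of* (ii). Write $X\approx Y$ when $X-Y=O(C^kdP)$. From the definition of $z_k$,
$$N_f(x_*;z_k)=-r_k+\delta+\bigl(f(x_*)-F(u)\bigr)f'(x_*)-\lambda\bigl(f'(x_*)-\alpha\bigr).\tag{3.8}$$
Since $Q\le dP$, we have $F(u)=G(u)\approx g(u)$. Taylor's theorem at $x_*$, with (i) and $f(x_*)=g(x_*)$, now gives
$$f(x_*)-F(u)\approx g(x_*)-g(u)\approx\beta\delta,\tag{3.9}$$
$$\Pi(u)\varphi(u)=f(u)-F(u)\approx(f-g)(u)\approx(\beta-\alpha)\delta.\tag{3.10}$$
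By (3.9), the third term on the right of (3.8) is $\approx\alpha\beta\delta$.

For the last term,
$$f'(x_*)-\alpha=f'(x_*)-f'(u)+(\Pi\varphi)'(u)=\Pi'(u)\varphi(u)+O(C^kP).$$
Using $|\lambda|\le Cd$, then $|\lambda-\lambda_0|=d^2$ with (3.7), and finally (3.10), we obtain
$$\lambda\bigl(f'(x_*)-\alpha\bigr)\approx\lambda_0\Pi'(u)\varphi(u)=\frac{1+\alpha\beta}{\beta-\alpha}\,\Pi(u)\varphi(u)\approx(1+\alpha\beta)\delta.$$
The unknown $\delta$ therefore cancels from (3.8), which proves (ii).

By (ii) and (3.5), $N_f(x_*;z_k)=-(1+o(1))r_k$. Since $z_k-p=O(d)$, equation (2.3) gives (3.6). Moreover, by (i), (3.5) and (3.9),
$$z_k-p=\lambda(i-\alpha)+o(d^2)=\lambda\bigl(i-f'(x_*)+o(1)\bigr).$$
This vector is non-zero, small and almost normal to the curve at $p$, so $z_k$ is not on the curve. The induction is complete.

For $n\ge3$ and $k=2n+1$, (i) and (3.9) give
$$|w_n-p|\le C^kP\le d^2\le r^{2\sigma^{2n-1}}\le r^{\tau^n}.$$
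For $n\le2$ the same bound holds because $\tau^2<29$. This proves Theorem 1.1(b). $\square$

## 4. Lower bounds

We construct $A$ while the method runs. Each alteration of the curve preserves all the answers given so far.

### 4.1. A family of curves

Translate so that $\operatorname{Re}p_0=0$. Write $f_0=g\pm W_0^m$, where $W_0$ is holomorphic near $0$, is real on the real axis and has a simple zero at $0$. Take the plus sign if $m=1$.

Let $\Delta=\{|x|\le2\rho\}$ and $I=[-\rho,\rho]$. We consider functions $h$ that are continuous on $\Delta$, holomorphic in its interior and real on the real axis, with $\|h\|=\max_\Delta|h|$. Put
$$W_h=W_0+h,\qquad f_h=g\pm W_h^m,$$
and let $A_h$ be the graph of $f_h$ over $I$.

Choose $\rho\le\frac14$ small, and then choose $\kappa\le\rho$ and $U$ small. By continuity and Cauchy's estimates, the following hold uniformly for $\|h\|\le\kappa$ and $z\in U$.

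(P1) We have $c\le|W_h'|\le C$ on $I$, and $W_h$ has a unique zero $x_h$ in $I$, with $|x_h|\le\min(C\|h\|,\rho/2)$. So $A_h$ meets $B$ only at $p_h=x_h+ig(x_h)$, with multiplicity $m$.

(P2) The map $t\mapsto t+if_h(t)$ is bi-Lipschitz on $|t|\le\rho$, and its image contains $U$.

(P3) Each of $N_{f_h}(\cdot\,;z)$ and $N_g(\cdot\,;z)$ has a zero in $I$, and its derivative lies in $[\frac12,C]$ on $I$.

From now on $\Delta$ and $U$ are fixed, but $\kappa$ may be decreased at will.

When $m=1$ we may assume that $1+f_0'(0)g'(0)\ne0$, after adding an arbitrarily small multiple of $x$ to $W_0$ if necessary. Decreasing $\kappa$, we then also have the following.

(P4) If $m=1$, then $|1+f_h'(x_h)g'(x)|\ge c$ whenever $\|h\|,\|\tilde h\|\le\kappa$ and $x$ lies between $x_h$ and $x_{\tilde h}$.

Constants in this section may depend on all these choices. It suffices to find $h$ with $\|h\|\le\kappa$ such that the method is slow on $A_h$.

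Put $\chi=1$ if $m=1$ and the method may use Euclidean reflections in $A$, and put $\chi=0$ otherwise. We measure how far a point $z$ is from being a good choice by
$$D_h(z)=\begin{cases}|z-p_h|,&\text{for an estimate or a Schwarzian reflection},\\ |N_{f_h}(x_h;z)|,&\text{for a Euclidean reflection}.\end{cases}$$
By (P2) and (P3), the node $t$ of a reflection of $z\in U$ in $A_h$ satisfies
$$|t-x_h|\ge cD_h(z).\tag{4.1}$$

### 4.2. One alteration

**Lemma 4.1.** *There are constants $c_0>0$ and $C_0\ge1$ with the following property. Let $\|h\|\le\kappa/2$ and $0<d\le1$. Let $t_1,\dots,t_k$, where $k\ge0$, satisfy $|t_j|\le\rho$ and $|t_j-x_h|\ge d$, and put $\Pi=\prod_jq_{t_j}$. Suppose that*
$$0<s\le\frac d{2k+2},\qquad b:=\frac{C_0(k+1)s}{d^{\chi}\,\Pi(x_h)}\le\frac\kappa2.$$
*Then for any estimate $z$, or any point $z\in U$ submitted for a reflection that the method may use, there is an $\tilde h$ such that $\Pi$ divides $\tilde h-h$ and*
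$$\|\tilde h-h\|\le b,\qquad|x_{\tilde h}-x_h|\le s,\qquad D_{\tilde h}(z)\ge c_0s.$$

*Proof.* Since $3\rho<1$, we have $\|\Pi\|\le1$ and $\|(x-x_h)\Pi\|\le1$. In particular $s\le b\le\rho/2$, so the points $x_\pm=x_h\pm s$ lie in $I$. The bound on $s$ gives
$$\Pi(x_\pm)\ge\Bigl(1-\frac1{2k+2}\Bigr)^{2k}\Pi(x_h)\ge\frac{\Pi(x_h)}3,\qquad\left|\frac{\Pi'(x_\pm)}{\Pi(x_\pm)}\right|\le\frac{4k}d.\tag{4.2}$$
Define
$$h_\pm=h-\frac{W_h(x_\pm)}{\Pi(x_\pm)}\,\Pi.$$
Since $|W_h(x_\pm)|\le Cs$, we have $\|h_\pm-h\|\le b$ when $C_0$ is large. By construction $x_{h_\pm}=x_\pm$.

*Estimates and Schwarzian reflections.* The points $p_{h_+}$ and $p_{h_-}$ are at least $2s$ apart. One of them is therefore at distance at least $s$ from $z$.

*Euclidean reflections with $m\ge2$.* The functions $f_{h_\pm}$ and $g$ have the same value and slope at $x_\pm$. Hence $N_{f_{h_\pm}}(x_\pm;z)=N_g(x_\pm;z)$. By (P3) these two numbers differ by at least $s$, so one has modulus at least $s/2$.

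*Euclidean reflections with $m=1$.* Here $\chi=1$ and $f_h=f_0+h$. Write $z=\xi+i\eta$ and $\lambda=\eta-g(x_h)$, so that
$$N_{f_h}(x_h;z)=x_h-\xi-\lambda f_h'(x_h).\tag{4.3}$$
Let $c_1>0$ be a small constant.

Suppose first that $|\lambda|\le c_1d/(k+1)$, and write $f_+=f_{h_+}$. By (4.2),
$$|f_+'(x_+)-f_h'(x_h)|\le\frac{C(k+1)s}d.$$
By the mean value theorem there is an $x$ between $x_h$ and $x_+$ with
$$N_{f_+}(x_+;z)-N_{f_h}(x_h;z)=s\bigl(1+g'(x)f_+'(x_+)\bigr)-\lambda\bigl(f_+'(x_+)-f_h'(x_h)\bigr).$$
The first term has modulus at least $cs$ by (P4), and the second has modulus at most $Cc_1s$. Fix $c_1$ so that $Cc_1\le c/2$. Then one of $h$ and $h_+$ serves as $\tilde h$.

Suppose instead that $|\lambda|>c_1d/(k+1)$. Consider the two functions
$$h\pm\frac{s}{\lambda\,\Pi(x_h)}\,(x-x_h)\,\Pi.$$
Both lie within $b$ of $h$ when $C_0\ge1/c_1$. They leave $x_h$ fixed and change the slope there by $\pm s/\lambda$. So they change (4.3) by $\mp s$, and one of the resulting values has modulus at least $s$. $\square$

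### 4.3. Proof of Theorem 1.2

Define integers by $\nu_0=0$ and
$$\nu_{k+1}=2(\nu_1+\dots+\nu_k)+\chi\nu_k+k+2\qquad(k\ge0).\tag{4.4}$$
Subtracting consecutive equations gives
$$\nu_{k+1}=(3+\chi)\nu_k-\chi\nu_{k-1}+1\qquad(k\ge1).$$
The dominant characteristic root is $3$ if $\chi=0$ and $2+\sqrt3$ if $\chi=1$. Thus $\nu_k=O(\omega^k)$.

Let $r>0$ be small, and start with $h=0$. At stage $k\ge0$ we have answered $k$ reflections in $A$, with nodes $t_1,\dots,t_k$. Since $B$ is fixed, these answers determine both the estimate $w_k$ and the next point $z_{k+1}$ to be reflected in $A$, together with the kind of reflection. We then do three things.

1. Alter $h$ by Lemma 4.1, applied to $w_k$ with $s=r^{\nu_{k+1}-1}$.
2. Alter $h$ again by Lemma 4.1, applied to $z_{k+1}$ with $s=r^{\nu_{k+1}}$.
3. Return the reflection of $z_{k+1}$ in the current curve $A_h$, and call its node $t_{k+1}$.

We check inductively that the lemma applies. The successive values of $s$ are powers of $r$ with strictly increasing integer exponents. So, after an alteration with parameter $s$, all later ones together move $x_h$ by at most $2rs$.

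By Lemma 4.1 and (4.1), $|t_j-x_h|\ge cr^{\nu_j}$ at the moment when $t_j$ is created. If $r$ is small, there is therefore a constant $c_2\in(0,1]$, independent of $r$, such that
$$|t_j-x_h|\ge c_2r^{\nu_j}$$
at all later times. At stage $k$ we may thus take $d=c_2r^{\nu_k}$, and we have
$$\Pi(x_h)\ge c_2^{2k}\,r^{2(\nu_1+\dots+\nu_k)}.$$
By (4.4), for small $r$ both alterations at this stage satisfy
$$s\le r^{\nu_k+k+1}\le\frac d{2k+2},\qquad b\le(Cr)^{k+1}.$$
Choose $r$ so small that also $2\sum_{k\ge0}(Cr)^{k+1}\le\kappa/2$. Then $\|h\|\le\kappa/2$ throughout, and all the hypotheses of the lemma hold at every stage.

The functions $h$ converge uniformly on $\Delta$ to some $h_\infty$. Put $A=A_{h_\infty}$ and $p=p_{h_\infty}$.

Let $h$ be the function used to answer the $j$th reflection. Every later increment is divisible by $q_{t_j}$, whose zeros are interior to $\Delta$. Hence $q_{t_j}$ divides $h_\infty-h$. It therefore divides $f_{h_\infty}-f_h$, which is a multiple of $h_\infty-h$. By (N2), every answer given is the true reflection in $A$. So the $w_k$ are exactly the estimates that the method produces on the pair $A,B$.

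Just after the first alteration at stage $k$ we had $|w_k-p_h|\ge c_0r^{\nu_{k+1}-1}$. Thereafter $p_h$ moves by at most $Cr^{\nu_{k+1}}$. For small $r$ it follows that
$$|w_k-p|\ge r^{\nu_{k+1}}\ge\exp(-K\omega^k)\qquad(k\ge0),$$
as required. $\square$

## 5. Comparison with Newton's method

One of the test problems in [10] is to find a zero of a function $\phi$ by intersecting its graph with the horizontal axis. Newton's method for this problem uses $\phi(t)$ and $\phi'(t)$ at a chosen point $t$. By [3], no locally convergent scheme based on these data has order greater than $3$, even with memory.

The proof in Section 4 recovers this bound in our model. It does not require the slopes at $p_0$ to be non-zero. A request for $\phi(t)$ and $\phi'(t)$, with $t\in I$, is handled by the first case of Lemma 4.1 with $z=t+ig(t)$ and node $t$, so that $\chi=0$.

A Euclidean reflection in the graph also returns just one value and one slope. Nevertheless, after a rotation of coordinates, Theorem 1.1(b) finds a simple zero of an analytic $\phi$ with order $2+\sqrt3$. The whole gain comes from allowing the curve to choose the abscissa at which it is sampled.

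## 6. Conclusion

The linear convergence proved in [10] can be raised to order $3$ with the same number of Schwarzian reflections per round, and without assuming transversality. No deterministic local method using those reflections does better in the worst case. Euclidean and Schwarzian reflections agree to first order near the curve, yet at a transversal intersection the Euclidean one supports the strictly higher optimal order $2+\sqrt3$. At a tangency this advantage disappears.

These results count reflections only. They do not account for the work of computing a reflection, which may favour the Schwarzian one when a closed formula is available, nor for rounding error. The lower bounds do not cover randomised methods or reflections made far from the intersection.
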